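# Optimal Confidence Intervals in Distributed Regression: Every Round Counts Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are spread over several machines, a confidence interval has to be built from a few rounds of short messages. This paper determines the shortest interval and the most powerful one-sided test that any $T$-round protocol can deliver for a regression coefficient. The setting is the linear model with Gaussian covariates of known covariance, and local sample sizes proportional to the dimension $p$. The answer is governed by an explicit sequence $J_1<J_2<\cdots$, which increases to the information in the pooled data. For all message lengths from order $p\log p$ to $o(p^2)$ bits, the optimal information is $J_{2T}$ if the coefficient is named in advance, and $J_T$ if it is named at the end. With $o(p)$ bits, a coefficient named in advance gets only $J_1$. A proximal algorithm that sends two vectors and one scalar per machine and round attains the optimum. The converse holds for arbitrary messages and unlimited local computation. Its proof removes the rounds one at a time, using an optimal transport coupling that asymptotically preserves the likelihood ratio.

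## 1 Introduction

Studies that span several hospitals or laboratories are usually designed around one question, such as the effect of a treatment after adjustment for many covariates. The records cannot be pooled, and each exchange between sites is slow. The investigator needs to know how precise an answer a given number of exchanges can provide.

One-shot methods average local estimators (Zhang, Duchi and Wainwright, 2013) or their debiased versions (Battey et al., 2018). They lose efficiency once the dimension $p$ is comparable to the local sample size (Rosenblatt and Nadler, 2016; Dobriban and Sheng, 2020, 2021). For least squares with $N$ observations on $m$ machines, averaging reduces the effective sample size from $N-p$ to $N-mp$.

Multi-round methods recover this loss gradually. They include DANE (Shamir, Srebro and Zhang, 2014), the surrogate likelihood (Jordan, Lee and Yang, 2019) and CEASE (Fan, Guo and Wang, 2019). Fan, Guo and Wang show that a proximal term ensures linear convergence even when the local sample size is of order $p$, and they list distributed confidence regions and tests as an open direction. Available procedures iterate until the optimization error is negligible and then appeal to centralized theory (Jordan, Lee and Yang, 2019; Yu, Chao and Cheng, 2020). This leaves open what the best interval after $T$ rounds is.

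Known lower bounds do not settle the question. Bounds for arbitrary protocols count bits and give rates up to constants (Duchi et al., 2014; Braverman et al., 2016). Bounds that track several rounds or iterations restrict the algorithm (Arjevani and Shamir, 2015; Celentano, Montanari and Wu, 2020; Montanari and Wu, 2022). The last two are exact, but concern the error averaged over all coordinates. Such an average does not constrain a coordinate chosen in advance, on which a protocol may spend all of its communication.

In this paper, we solve the problem for linear regression with Gaussian covariates. Suppose that the target is known during the last $T'$ of $T$ rounds. We show that the optimal asymptotic variance is exactly $1/J_{T+T'}$, for an explicit sequence $J_t$. Thus **each round held after the question is known is worth exactly two rounds held before**. For example, take two machines with $n>p$ observations each, and one round of subquadratic messages. The optimal effective sample size is $2(n-p)$ for a coefficient named afterwards and $2\sqrt{n(n-p)}$ for one named in advance, against $2n-p$ for the pooled data. With many machines, naming the coefficient can raise the one-round efficiency from nearly zero to nearly one.

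The algorithm combines two known ideas. Its forward part is Gaussian expectation propagation with scalar precisions (Minka, 2001; see Manoel et al., 2017, for a related mini-batch scheme). Its backward part is an adjoint recursion, a classical way to double the order of accuracy of a linear functional (Pierce and Giles, 2000). Our main contribution is the proof that no protocol does better. It draws on round elimination (Miltersen et al., 1998), Gaussian conditioning (Bolthausen, 2014) and the transport inequality of Talagrand (1996). The new step is a replacement lemma that preserves bilinear forms in the data matrices to accuracy $o(p^{-1/2})$, as a single coefficient requires.

Section 2 describes the model and the algorithm. Section 3 gives its deterministic properties, and Section 4 contains the statistical results. Section 5 discusses what remains open. Proofs are in the appendices.

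Throughout, $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. The standard normal distribution function is $\Phi$, and $z_\eta=\Phi^{-1}(1-\eta)$. Limits are taken as $p\to\infty$, and constants $C$ do not depend on $p$.

## 2 The two-sided algorithm

### 2.1 Problem setup

Machine $k\in[m]$ holds $X_k\in\mathbb R^{n_k\times p}$ and
$$y_k=X_k\theta+w_k .$$
The target is $\beta=\langle c,\theta\rangle$ for a unit vector $c$.

**Assumption 2.1.** The entries of the $X_k$ are $N(0,1/p)$, those of the $w_k$ are $N(0,1)$, and all are independent. The number $m\ge2$ is fixed, and $n_k/p\to a_k\in(0,\infty)$.

**Assumption 2.2.** One of the following holds:

- $\tau\in(0,\infty)$ and $\theta\in\Theta=\{\|\theta\|\le\tau\sqrt p\}$;
- $\tau=\infty$, every $a_k>1$, and $\theta\in\Theta=\{\|\theta\|\le p\}$.

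In the first case $\tau^2$ bounds the signal-to-noise ratio, and $n_k<p$ is allowed. The second case is ordinary least squares, where the bound on $\theta$ serves only to permit rounding.

The usual model $y=x^\top\vartheta+\sigma\epsilon$ with $x\sim N(0,\Sigma)$ and known $(\Sigma,\sigma)$ takes this form with $\theta=\sqrt p\,\Sigma^{1/2}\vartheta/\sigma$. Variance $1/J$ for $\beta$ then corresponds to variance $\sigma^2(\Sigma^{-1})_{jj}/(pJ)$ for $\vartheta_j$. Hence $pJ$ is an effective sample size.

**Definition 2.1.** Fix $T\ge1$ and $0\le T'\le T$. A *$(T,T',B)$-protocol* has $T$ rounds. In each round, every machine sends at most $B$ bits to a central processor, which holds no data and broadcasts all it receives. A message is any measurable function of the local data, the messages of earlier rounds and shared randomness. In the last $T'$ rounds it may also depend on $c$. The output is a function of the messages, the shared randomness and $c$.

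A coefficient named in advance corresponds to $T'=T$.

### 2.2 Proximal updates and the information sequence

Let $W_k=X_k^\top X_k$, and let $\mu_k$ be its limiting Marchenko–Pastur law. Define
$$\Lambda_a(\alpha)=\tfrac12\Big[a-1-\alpha+\sqrt{(1+\alpha-a)^2+4a\alpha}\,\Big].$$
By the Marchenko–Pastur equation, $\lambda=\Lambda_{a_k}(\alpha)$ satisfies
$$\int\frac{d\mu_k(x)}{x+\alpha}=\frac1{\alpha+\lambda},\qquad \lambda=\frac{a_k(\alpha+\lambda)}{1+\alpha+\lambda}.\tag{2.1}$$
Starting from $\lambda_{k,0}=0$, put
$$\alpha_{k,t}=\tau^{-2}+\sum_{l\ne k}\lambda_{l,t-1},\qquad \lambda_{k,t}=\Lambda_{a_k}(\alpha_{k,t}),\qquad J_t=\sum_k\lambda_{k,t}.\tag{2.2}$$
This is the subordination iteration for free convolution (Belinschi and Bercovici, 2007). Since $\Lambda_a$ is bounded and strictly increasing, $J_t$ increases strictly. By (2.1), its limit is
$$J_\infty=\Lambda_{a_1+\dots+a_m}(\tau^{-2}),$$
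which is the value for one machine holding all the data.

As in CEASE, each machine minimizes its local loss with a linear correction and a quadratic term. With $h_{k,0}=0$ and $s_{k,t}=\sum_{l\ne k}h_{l,t-1}$, it computes
$$\theta_{k,t}=\arg\min_{u}\Big\{\tfrac12\|y_k-X_ku\|^2-\langle s_{k,t},u\rangle+\tfrac{\alpha_{k,t}}2\|u\|^2\Big\}$$
and sets $h_{k,t}=(\alpha_{k,t}+\lambda_{k,t})\theta_{k,t}-s_{k,t}$. In closed form,
$$h_{k,t}=Q_{k,t}s_{k,t}+(I+Q_{k,t})X_k^\top y_k,\tag{2.3}$$
where
$$Q_{k,t}=q_{k,t}(W_k),\qquad q_{k,t}(x)=\frac{\alpha_{k,t}+\lambda_{k,t}}{x+\alpha_{k,t}}-1 .$$
From (2.1) and the identity $x(1+q)^2+\alpha q^2=(x+\alpha)(1+q)^2-2\alpha(1+q)+\alpha$, we get
$$\int q_{k,t}\,d\mu_k=0,\qquad \int\big[x(1+q_{k,t})^2+\alpha_{k,t}q_{k,t}^2\big]d\mu_k=\lambda_{k,t}.\tag{2.4}$$

### 2.3 Running the recursion from both ends

Once $c$ is known, the machines can also run the adjoint of (2.3) backwards from step $L=T+T'$. The two recursions meet at step $T$.

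> **Algorithm 1 (two-sided estimation).**
>
> **Input:** $h_{k,0}=0$ and, once announced, $g_{k,L}=c$, for $k\in[m]$.
>
> **For** $r=1,\dots,T$:
> - Machine $k$ sends $h_{k,r}$, computed by (2.3).
> - If $r>T-T'$, let $t=2T+1-r$. Machine $k$ also sends $Q_{k,t}g_{k,t}$ and $b_{k,t}=\langle (I+Q_{k,t})g_{k,t},X_k^\top y_k\rangle$. The central processor forms $g_{k,t-1}=\sum_{l\ne k}Q_{l,t}g_{l,t}$.
>
> **Output:** $\displaystyle \hat\beta=\frac1{J_L}\sum_k\Big[\langle g_{k,T},h_{k,T}\rangle+\sum_{t=T+1}^Lb_{k,t}\Big]$.

## 3 Deterministic analysis

The first result makes no distributional assumption.

**Theorem 3.1.** *Suppose that the matrices $W_k+\alpha_{k,t}I$ are invertible, and continue (2.3) up to $t=L$.*

*(a) Algorithm 1 returns $\hat\beta=J_L^{-1}\langle c,\sum_kh_{k,L}\rangle$.*

*(b) The errors $\varepsilon_{k,t}=h_{k,t}-\lambda_{k,t}\theta$ satisfy $\hat\beta-\beta=J_L^{-1}\langle c,\sum_k\varepsilon_{k,L}\rangle$ and*
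$$\varepsilon_{k,t}=Q_{k,t}\Big(\sum_{l\ne k}\varepsilon_{l,t-1}-\tau^{-2}\theta\Big)+(I+Q_{k,t})X_k^\top w_k .\tag{3.1}$$

By part (a), $T$ rounds reproduce one contrast of the $(T+T')$-step estimator exactly. When $\tau=\infty$, part (b) shows that the error is linear in the noise. With Gaussian noise, the estimator is then conditionally unbiased and Gaussian for every design.

## 4 Statistical analysis

### 4.1 Distribution of the multi-step estimator

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $L=T+T'$.*

*(a) If $\tau=\infty$, then $\hat\beta-\beta\Rightarrow N(0,1/J_L)$.*

*(b) If $\tau<\infty$, $\beta$ is bounded and $\|\theta\|^2/p\to\kappa^2$, then $\hat\beta-\beta\Rightarrow N(0,v)$. The variance $v$ is continuous in $\kappa$ and at most $1/J_L$, with equality at $\kappa=\tau$.*

*Both conclusions remain true when every transmitted number is rounded to $C\log p$ bits.*

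Thus $\hat\beta\pm z_{\eta/2}/\sqrt{J_L}$ is an asymptotically valid interval after any fixed number of rounds.

### 4.2 Optimality among all protocols

For a bounded nondecreasing loss $\ell\ge0$, define the minimax risk
$$\mathcal R_p(\ell,M)=\inf_{(T,T',B)\text{-protocols}}\ \ \sup_{\|c\|=1,\ \theta\in\Theta,\ |\beta|\le M}\mathbb E\,\ell(|\hat\beta-\beta|).$$
When $T'=T$, the machines can rotate their data, so the risk is the same as for any single fixed $c$. The following is our main result.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $C$ be a large enough constant. Set*

*(i) $J=J_1$, if $C\log p\le B=o(p)$ and $T'\ge1$;*

*(ii) $J=J_{T+T'}$, if $Cp\log p\le B=o(p^2)$;*

*(iii) $J=J_\infty$, if $B\ge Cp^2\log p$.*

*In each case, with $G\sim N(0,1)$,*
$$\lim_{M\to\infty}\liminf_{p\to\infty}\mathcal R_p(\ell,M)=\lim_{M\to\infty}\limsup_{p\to\infty}\mathcal R_p(\ell,M)=\mathbb E\,\ell\big(|G|/\sqrt J\big).$$
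*Moreover, consider protocols that test $\beta=0$ with size at most $\eta+o(1)$, uniformly in $c$ and $\theta$. The largest limiting worst-case power against a fixed $\beta>0$ is $\Phi(\beta\sqrt J-z_\eta)$.*

The reason for (ii) is as follows. Along a least favorable path, the score is a sum of terms $\langle c,A_1\cdots A_jz\rangle$. Here $z$ is a noise vector or $\theta$, and consecutive factors belong to different machines. Terms with at most $T+T'$ factors can be computed by working inward from both ends. We prove that the terms with one more factor remain independent Gaussian noise, whatever the machines send.

**Corollary 4.1.** *In regime (ii), the following hold.*

*(a) Any interval of half-length at most $h$ has worst-case coverage at most $2\Phi(h\sqrt{J_{T+T'}})-1+o(1)$. Hence the interval of Section 4.1 is asymptotically the shortest.*

*(b) For $\delta\in(0,1)$, let $L_\delta=\min\{t:J_t\ge(1-\delta)J_\infty\}$. Efficiency $1-\delta$ takes exactly $\lceil L_\delta/2\rceil$ rounds if $c$ is named in advance, and exactly $L_\delta$ rounds if it is named at the end.*

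*(c) If $\tau=\infty$, then $J_1=\sum_k(a_k-1)$, $J_\infty=\sum_ka_k-1$, and $J_2/J_\infty\ge J_1/(1+J_1)$.*

For example, take all $a_k=a$, and let $a\downarrow1$ with $m(a-1)\to\infty$. Part (c) gives $J_1/J_\infty\to0$, while $J_2/J_\infty\to1$.

### 4.3 Guidance on practice

The table evaluates the optimal efficiency $J/J_\infty$ from (2.2), for $\tau=\infty$ and equal sample sizes.

| $m$ | $n/p$ | One round, $c$ named at the end | One round, $c$ named in advance | Two rounds, $c$ named in advance |
|---|---|---|---|---|
| 2 | 1.1 | 0.17 | 0.55 | 0.946 |
| 10 | 1.25 | 0.22 | 0.83 | 0.999 |
| 40 | 2.5 | 0.61 | 0.99 | 1.000 |

Targets should therefore be announced before communication begins. Each further target costs one more vector and scalar per machine and round. Even for a scalar target, the sites must exchange order $p$ bits to improve on a weighted average of their local estimates. Beyond order $p\log p$ bits, longer messages bring nothing until they reach the size of a Gram matrix.

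## 5 Discussions

We have found the exact limits of inference on one coefficient in distributed Gaussian linear regression. Several questions remain. First, the algorithm uses the covariance of the design. The converse also applies when the covariance is unknown, but it need not be attained there. Second, Theorem 4.2 does not describe the transitions at $B\asymp p$ and $B\asymp p^2$, which it locates up to a logarithmic factor. Finally, in generalized linear models the adjoint recursion depends on forward iterates that are not yet available. We expect the gain from naming the target to be smaller than a full doubling in that case.

# Appendices

Appendix A contains the proofs. Appendix B collects the standard tools they use.

## A Proofs

### A.1 Proof of Theorem 3.1

By (2.3) and the symmetry of $Q_{k,t}$,
$$\sum_k\langle g_{k,t},h_{k,t}\rangle=\sum_k\langle g_{k,t-1},h_{k,t-1}\rangle+\sum_kb_{k,t},\qquad T<t\le L.$$
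Summing over $t$ gives (a). For (b), substitute
$$(I+Q_{k,t})W_k=\lambda_{k,t}I-\alpha_{k,t}Q_{k,t},\qquad s_{k,t}=\sum_{l\ne k}\varepsilon_{l,t-1}+(\alpha_{k,t}-\tau^{-2})\theta$$
into (2.3). ∎

### A.2 Proof of Theorem 4.1

If $\tau=\infty$, the error does not depend on $\theta$, so we may take $\theta=0$.

Unrolling (3.1) writes $\varepsilon_{k,t}/\sqrt p$ as a sum of words ending in $k$, in the sense of Lemma B.2. That lemma shows that these vectors are asymptotically orthogonal for different $k$, and also to the direction of $\theta$. It also gives $\|\varepsilon_{k,t}\|^2/p\to\tilde\lambda_{k,t}$, where $\tilde\lambda_{k,0}=0$ and
$$\tilde\lambda_{k,t}=\int\Big[x(1+q_{k,t})^2+\Big(\kappa^2\tau^{-4}+\sum_{l\ne k}\tilde\lambda_{l,t-1}\Big)q_{k,t}^2\Big]d\mu_k .\tag{A.1}$$
By (2.4) and induction, $\tilde\lambda_{k,t}\le\lambda_{k,t}$, with equality if $\kappa=\tau$ or $\tau=\infty$.

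The vector $\varepsilon=\sum_k\varepsilon_{k,L}$ is linear in $(\theta,w)$. By Lemma B.2, the component $\beta c$ of $\theta$ contributes $o_P(1)$ to $\langle c,\varepsilon\rangle$. We may therefore assume $\theta\perp c$.

The law of $\varepsilon$ is invariant under rotations that fix $\theta$. So $\langle c,\varepsilon\rangle$ is distributed as $\|P_\theta^\perp\varepsilon\|$ times a coordinate of an independent uniform unit vector in $\theta^\perp$. This gives the normal limit, with $v=J_L^{-2}\sum_k\tilde\lambda_{k,L}$.

With probability tending to one, all $\|Q_{k,t}\|$ are bounded and all transmitted numbers are polynomially bounded. Rounding to $C\log p$ bits then changes the output by $o(1)$. ∎

### A.3 Round elimination

We regard $X_k$ as an operator on $\mathcal H=\mathbb R^p\oplus\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_m}$. It maps the first summand to $\mathbb R^{n_k}$ and vanishes on the others. A *monomial* is a product, possibly empty, of the $X_l$ and their transposes. A *$k$-monomial* uses only $X_k$ and $X_k^\top$. Every subspace below is spanned by vectors that each lie in one summand. Fix an integer $d$.

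Suppose we observe finitely many products $X_kv$ and $X_k^\top u$, choosing each query from the earlier answers. By Gaussian conditioning, the conditional law of $X_k$ is that of
$$\bar X_k+P_U^\perp G_kP_K^\perp .\tag{A.2}$$
Here $K$ and $U$ are the spans of the queries $v$ and $u$. The matrix $\bar X_k=X_k-P_U^\perp X_kP_K^\perp$ is determined by the answers, and $G_k$ has fresh $N(0,1/p)$ entries. We call this law *pinned on* $\mathcal V$ if the subspace $\mathcal V$ contains all queries and answers. In that case $\bar X_k=P_{\mathcal V}\bar X_kP_{\mathcal V}$.

**Lemma A.1 (Replacement).** *Let $\mathcal V$ have bounded dimension, and let $\gamma_1,\dots,\gamma_m$ be laws pinned on $\mathcal V$ with $\|\bar X_k\|$ bounded. Let $(X_k,X_k')$, $k\in[m]$, be independent pairs such that:*

- *$X_k$ and $X_k'$ both have law $\gamma_k$, and $\mathbb E\|X_k-X_k'\|_F^2=o(p)$;*
- *$F(X_k)v=F(X_k')v$ for all $v\in\mathcal V$ and all $k$-monomials $F$ of degree at most $d$.*

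*Then, for every monomial $F$ of degree at most $d$ and all unit vectors $e,e'\in\mathcal V$,*
$$\|(F(X)-F(X'))e\|=o_P(1),\qquad \langle e',(F(X)-F(X'))e\rangle=o_P(p^{-1/2}).$$

*Proof.* We change one machine at a time, so we may assume $X_l=X_l'$ for $l\ne k$. Put $\Delta=X_k-X_k'$.

By the Poincaré inequality, $p^{-1}\operatorname{tr}W_k^j$ has variance $O(p^{-2})$ under $\gamma_k$. Hence, with probability tending to one, $\|X_k\|$ and $\|X_k'\|$ are bounded, $\|\Delta\|_F^2=o(p)$, and
$$p^{-1}\big|\operatorname{tr}W_k^j-\operatorname{tr}(W_k')^j\big|\le p^{-2/3},\qquad j\le d.$$
Fix such a pair. Expectations are now over the matrices $G_l$, $l\ne k$, in (A.2). Their operator norms have bounded moments of every order.

*Means.* Call a matrix $A$ *local* if $A=P_{\mathcal V}AP_{\mathcal V}$. Substituting (A.2) writes $F(X)$ as a bounded sum of products of $X_k$, the $G_l$, their transposes, and local matrices of bounded norm.

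Apply Wick's formula. Each contraction of two Gaussian factors contributes $1/p$ and creates at most one new trace. Therefore $\mathbb EF(X)$ is a bounded sum of terms
$$p^{-j}\Big(\prod_{i\ge1}p^{-1}\operatorname{tr}F_i\Big)F_0,\qquad j\ge0 .$$
Each $F_i$ is a product of local matrices, projections onto summands of $\mathcal H$, and at most $\deg F$ factors $X_k$ or $X_k^\top$.

Let $\mathcal K_j$ be the span of the images of $\mathcal V$ under $k$-monomials of degree at most $j$. In $F_0e$, each run of factors $X_k,X_k^\top$ acts on a vector of $\mathcal V$. So $F_0e$ lies in $\mathcal K_{\deg F}$, and it is unchanged when $X_k'$ replaces $X_k$.

A trace that contains a local matrix can be evaluated in a basis of $\mathcal V$, so it is also unchanged. The other traces are constants or traces of powers of $W_k$. Consequently,
$$\mathbb EF(X)e\in\mathcal K_{\deg F},\qquad \|\mathbb E(F(X)-F(X'))e\|=O(p^{-2/3}).\tag{A.3}$$

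*Vectors.* By telescoping, $(F(X)-F(X'))e$ is a sum of terms $F_1(X')\Delta\xi$ or $F_1(X')\Delta^\top\xi$. Here $F_1,F_2$ are monomials, $\xi=F_2(X)e$ and $\deg F_2<d$.

Both $\Delta$ and $\Delta^\top$ vanish on $\mathcal K_{d-1}$, which contains $\mathbb E\xi$ by (A.3). The Poincaré inequality, applied to $\langle u,\xi\rangle$ for unit vectors $u$, gives $\operatorname{Cov}(\xi)\preceq(C/p)I$. Hence
$$\mathbb E\|\Delta\xi\|^2+\mathbb E\|\Delta^\top\xi\|^2\le C\|\Delta\|_F^2/p\to0 .$$
Since all moments are bounded, $\|(F(X)-F(X'))e\|\to0$ in $L^r$ for every finite $r$.

*Bilinear forms.* Let $D=\langle e',(F(X)-F(X'))e\rangle$. The gradient of $\langle e',F(X)e\rangle$ in $G_l$ is a sum of outer products of vectors $F_1(X)e'$ and $F_2(X)e$, multiplied by fixed projections. Here $F_1,F_2$ are monomials of degree below $d$.

By the previous step, each of these vectors changes by $o(1)$ in $L^4$ when $X'$ replaces $X$. Thus $\mathbb E\|\nabla D\|_F^2\to0$, and the Poincaré inequality gives $\operatorname{Var}D=o(1/p)$. By (A.3), $\mathbb ED=o(p^{-1/2})$. ∎

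For finite $\tau$, let $\mathbb P_\beta$ be the law under which $c$ is uniform on the unit sphere and
$$\theta=\beta c+\theta_\perp,\qquad \theta_\perp\mid c\sim N(0,\tau^2P_c^\perp),$$
independently of $(X,w)$. Under $\mathbb P_0$, given $\theta$, the vector $c$ is uniform on the unit sphere of $\theta^\perp$.

The *record* of a collection of matrices is built as follows. Start with the list $\mathcal L_0=(\theta,w_1,\dots,w_m)$. In round $t$, first append $c$ to $\mathcal L_{t-1}$ if $t=T-T'+1$. Then let $\mathcal L_{k,t}$ list the images of the vectors of $\mathcal L_{t-1}$ under all $k$-monomials of degree at most $d$. Let $\mathcal L_t$ be the concatenation of the $\mathcal L_{k,t}$.

The record determines every vector obtained by applying at most $T$ single-machine polynomials of degree at most $d$ to $\theta$ or $w_l$. It also determines those obtained by applying at most $T'$ such polynomials to $c$.

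**Lemma A.2 (Round elimination).** *Consider a $(T,T',B)$-protocol with $B=o(p^2)$ under $\mathbb P_0$. On an extended probability space there are matrices $X^*=(X_k^*)$ and a $\sigma$-field $\mathcal F$ with the following properties.*

*(a) $(X^*,\theta,w,c)$ has the law of $(X,\theta,w,c)$. The vector $c$, the record of $X^*$ and the output of the protocol run on $(X,y)$ are $\mathcal F$-measurable.*

*(b) Given $\mathcal F$, the $X_k^*$ are independent, and the law of $X_k^*$ is pinned on $\operatorname{span}\mathcal L_{k,T}$.*

*(c) For every monomial $F$ of degree at most $d$ and every $z\in\{\theta,w_1,\dots,w_m\}$,*
$$\langle c,(F(X)-F(X^*))z\rangle=o_P(1).$$

*Proof.* Let $X^0=X$, and let $\mathcal F_0$ be generated by $\theta$, $w$ and the shared randomness. We construct $X^t$ and $\mathcal F_t$ so that, given $\mathcal F_t$:

- the chains $(X_k^0,\dots,X_k^t)$ are independent over $k$;
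- $X_k^t$ has a law of the form (A.2), pinned on $\operatorname{span}\mathcal L_{k,t}$.

For $t=0$ these laws are the unconditioned ones. When $c$ is announced, we add it to the current $\sigma$-field. Given $\theta$, it is independent of everything constructed so far, so both properties persist.

In round $t$, compute $\mathcal L_{k,t}$ from $X_k^{t-1}$. The actual message $\Pi_{k,t}$ is determined by $X_k^0$ and $\mathcal F_{t-1}$, because $y_k=X_k^0\theta+w_k$.

Let $\gamma_{k,t}$ be the law of $X_k^{t-1}$ given $(\mathcal F_{t-1},\mathcal L_{k,t})$. It has the form (A.2). Let $\nu_{k,t}$ be the law of $X_k^{t-1}$ given $\Pi_{k,t}$ as well. Then
$$\mathbb E\,\mathrm{KL}(\nu_{k,t}\|\gamma_{k,t})=I(X_k^{t-1};\Pi_{k,t}\mid\mathcal F_{t-1},\mathcal L_{k,t})\le B+1 .$$
Draw $X_k^t$ given $X_k^{t-1}$ from an optimal quadratic coupling of $\nu_{k,t}$ with $\gamma_{k,t}$, using fresh randomness for each $k$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). By Lemma B.1,
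$$\mathbb E\|X_k^t-X_k^{t-1}\|_F^2\le2(B+1)/p .\tag{A.4}$$

Form $\mathcal F_t$ by adding all the pairs $(\mathcal L_{k,t},\Pi_{k,t})$. Given $\mathcal F_{t-1}$, each pair depends on one chain only, so the chains remain independent. Given $\mathcal F_t$, the matrix $X_k^t$ has law $\gamma_{k,t}$. This completes the induction, and we take $X^*=X^T$ and $\mathcal F=\mathcal F_T\vee\sigma(c)$.

Given $\mathcal F_{t-1}$, the pairs $(X_k^{t-1},X_k^t)$ are independent. The two members of a pair have the same law and produce the same lists up to round $t$. This proves (a) and (b).

We also have $\|\bar X_k\|\le2\|X_k^{t-1}\|$. With (A.4), this shows that Lemma A.1 applies conditionally on $\mathcal F_{t-1}$, with $\mathcal V=\operatorname{span}\mathcal L_{t-1}$, outside an event of vanishing probability.

Put $\zeta_t=(F(X^t)-F(X^{t-1}))z$, and recall that $\|z\|=O_P(\sqrt p)$. If $c$ is known in round $t$, then $c\in\mathcal V$, and the second bound of Lemma A.1 gives $\langle c,\zeta_t\rangle=o_P(1)$. Otherwise the first bound gives $\|\zeta_t\|=o_P(\sqrt p)$. In that case $c$ is a uniform unit vector in $\theta^\perp$ given $(\theta,\zeta_t)$, so again $\langle c,\zeta_t\rangle=o_P(1)$. Summing over $t$ proves (c). ∎

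### A.4 Proof of Theorem 4.2

*Upper bounds.* Regime (ii) is covered by Theorem 4.1. In regime (i), machine $k$ sends the rounded scalar $\langle c,h_{k,1}\rangle$. In regime (iii), it sends $W_k$ and $X_k^\top y_k$, and the central processor applies one step of (2.3) to the pooled data. The proof of Theorem 4.1 applies to both cases with $L=1$.

For tests, reject when $\hat\beta>z_\eta\sqrt v$. If $\tau<\infty$, estimate $v$ through the consistent estimate $\|y_1\|^2/n_1-1$ of $\kappa^2$.

*Lower bounds.* The value $J$ is continuous in $\tau$, including at $\tau=\infty$. It therefore suffices to prove the bounds with $J$ computed at a smaller finite radius, which we again call $\tau$. Then $\theta\in\Theta$ with $\mathbb P_\beta$-probability tending to one, for every fixed $\beta$. We begin with regime (ii), where $L=T+T'$.

**Step 1: a least favorable direction.** Replace each $q_{k,t}$ by a polynomial that is centered under $\mu_k$ and uniformly close to it on the support. For the rest of this proof, $q_{k,t}$ denotes that polynomial, and
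$$Q_{k,t}=q_{k,t}(W_k)-p^{-1}\mathbb E\operatorname{tr}q_{k,t}(W_k)\,I.$$
The subtracted scalar tends to zero, and $\mathbb EQ_{k,t}=0$ by rotation invariance.

A sequence $\omega=(k_1,\dots,k_j)$ is *reduced* if consecutive entries differ. All sums over sequences below run over reduced ones. Put
$$v_\emptyset=c,\qquad v_\omega=Q_{k_j,L+1-j}\cdots Q_{k_1,L}\,c,\qquad \varphi=\sum_{1\le|\omega|\le L}v_\omega,\qquad\psi=c+\varphi .$$
Write $\omega\nsim k$ if $\omega$ does not end in $k$. Grouping each such $\omega$ with its extension by $k$ gives
$$X_k\psi=\sum_{|\omega|<L,\ \omega\nsim k}X_k(I+Q_{k,L-|\omega|})v_\omega+\sum_{|\omega|=L,\ \omega\nsim k}X_kv_\omega .\tag{A.5}$$
By Lemma B.2, the terms in (A.5) are asymptotically orthogonal, and so are the $v_\omega$. Hence $\langle c,\varphi\rangle\to0$ and
$$\sum_k\|X_k\psi\|^2+\tau^{-2}\|\varphi\|^2\to V=\tilde J+V_1$$
in probability. The second sum in (A.5) contributes
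$$V_1=\sum_{(k_1,\dots,k_{L+1})}a_{k_{L+1}}\prod_{j=1}^L\int q_{k_j,L+1-j}^2\,d\mu_{k_j}.\tag{A.6}$$
The remaining terms are the unrolled form of (A.1) with $\kappa=\tau$, so $\tilde J=\sum_k\tilde\lambda_{k,L}$. By (2.4), a good enough polynomial approximation brings $\tilde J$ as close to $J_L$ as we wish.

**Step 2: the likelihood ratio.** Under $\mathbb P_\beta$, set
$$\theta^\circ=\theta_\perp-\beta P_c^\perp\varphi,\qquad w_k^\circ=w_k+\beta X_k(c+P_c^\perp\varphi).$$
Then $y_k=X_k\theta^\circ+w_k^\circ$ for every $\beta$. Given $(X,c)$, the pair $(\theta^\circ,w^\circ)$ is Gaussian, and $\beta$ only shifts its mean. Under $\mathbb P_0$ it equals $(\theta,w)$.

Since $\langle c,\varphi\rangle\to0$, the likelihood ratio of $(X,c,\theta^\circ,w^\circ)$ is, under $\mathbb P_0$,
$$\exp\big\{\beta Z(X)-\tfrac12\beta^2V+o_P(1)\big\},\qquad Z(X)=\sum_k\langle X_k\psi,w_k\rangle-\tau^{-2}\langle\varphi,\theta\rangle .\tag{A.7}$$
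The statistic $Z(X)$ is Gaussian given $(X,c)$, so $Z(X)\Rightarrow N(0,V)$.

**Step 3: the part of the score that cannot be communicated.** The statistic $Z$ is a linear combination, with bounded coefficients, of the forms in Lemma A.2(c). Taking $d$ to be its degree gives $Z(X)=Z(X^*)+o_P(1)$. In the rest of this step, all matrices are computed from $X^*$.

Each term of $\langle\varphi,\theta\rangle$ has at most $L$ single-machine factors between $c$ and $\theta$. The same holds, between $c$ and $w_k$, for the terms of $Z$ that come from the first sum in (A.5). After moving up to $T'$ factors onto $c$, each such term is an inner product of vectors determined by the record. It is therefore $\mathcal F$-measurable.

The remaining terms have $L+1$ factors. Grouping them by the machine in position $T'+1$, we obtain
$$Z(X^*)=Z_0+\sum_k\langle u_k,Q_{k,T}\,z_k\rangle,\tag{A.8}$$
where
$$u_k=\sum_{|\omega|=T',\ \omega\nsim k}v_\omega,\qquad z_k=\sum_{(l_1,\dots,l_T)\nsim k}Q_{l_T,T-1}\cdots Q_{l_2,1}X_{l_1}^{*\top}w_{l_1}.$$
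Here $Z_0$, $u_k$ and $z_k$ are $\mathcal F$-measurable.

Let $E_k=\mathbb R^p\cap\operatorname{span}\mathcal L_{k,T}$. We claim that
$$\|P_{E_k}u_k\|=o_P(1),\qquad\|P_{E_k}z_k\|=o_P(\sqrt p),\qquad\langle u_k,z_k\rangle=o_P(\sqrt p).\tag{A.9}$$
Consider a spanning vector of $E_k$ that starts from $\theta$ or $w_l$. It has at most $T$ maximal single-machine runs, and if it has exactly $T$, the last belongs to machine $k$. The same is true of vectors starting from $c$, with $T'$ in place of $T$. There are no such vectors when $T'=0$.

Expand each run in orthonormal polynomials for $\mu_l$, or for $x\,d\mu_l(x)$ if it is the initial run on $w_l$. A constant term only removes a run. So $E_k$ lies in the span of finitely many words, in the sense of Lemma B.2, each of which is shorter than the full length or ends in $k$.

After normalization, the Gram matrix of these words tends to the identity. The vectors $u_k$ and $z_k/\sqrt p$ consist of full-length words that do not end in $k$, starting from $c$ and from the noise respectively. Lemma B.2 now gives (A.9).

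By Lemma A.2(b) and (A.2), the conditional law of $X_k^*$ is invariant under right multiplication by rotations that fix $E_k$ pointwise. Draw independent Haar rotations $O_k$ of this kind, and put $\tilde X_k=X_k^*O_k^\top$. Given $\mathcal G=\mathcal F\vee\sigma(\tilde X)$, the $O_k$ are still independent and Haar.

The $k$th summand in (A.8) equals $\langle O_ku_k,\tilde Q_{k,T}O_kz_k\rangle$, where $\tilde Q_{k,T}$ is computed from $\tilde X_k$. Lemma B.3 applies to it by (A.9). The limiting variances add up to
$$\sum_k\lim\frac{\|u_k\|^2\|z_k\|^2}{p}\int q_{k,T}^2\,d\mu_k=V_1,$$
by Lemma B.2 and (A.6). We conclude that
$$Z(X)=S+R+o_P(1).\tag{A.10}$$
Here $S$ and the output of the protocol are $\mathcal G$-measurable, and the conditional law of $R$ given $\mathcal G$ tends to $N(0,V_1)$ in probability.

**Step 4: the limit experiment.** Taking characteristic functions in (A.10) shows that $S\Rightarrow N(0,\tilde J)$. Let $\hat\beta$ be the output of the protocol, viewed in the extended real line. Along a subsequence, $(\hat\beta,S,R)$ converges under $\mathbb P_0$ to $(\hat\beta_\infty,S_\infty,R_\infty)$, with $R_\infty$ independent of the other two.

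The limit of the likelihood ratio (A.7) has mean one. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then gives, for bounded continuous $f$,
$$\mathbb E_\beta f(\hat\beta)\to\mathbb E\big[f(\hat\beta_\infty)e^{\beta(S_\infty+R_\infty)-\beta^2V/2}\big]=\mathbb E\big[f(\hat\beta_\infty)e^{\beta S_\infty-\beta^2\tilde J/2}\big].$$
In the limit, the output is thus a randomized function of one observation from $N(\beta,1/\tilde J)$.

In that experiment, the minimax risk over $|\beta|\le M$ tends to $\mathbb E\ell(|G|/\sqrt{\tilde J})$ as $M\to\infty$. This follows by using normal priors of growing variance, since $\ell$ is bounded. The portmanteau theorem, applied to the left-continuous version of $\ell$, transfers the bound to the protocol. For tests, the Neyman–Pearson lemma bounds the power by $\Phi(\beta\sqrt{\tilde J}-z_\eta)$. Letting $\tilde J\to J_L$ completes regime (ii).

**Step 5: the other regimes.** For (iii), apply Steps 1, 2 and 4 to one machine holding all the data, with $L=1$. Then $V_1=0$, and (A.10) holds with $S=Z$ and $R=0$.

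For (i), take $L=1$ in Steps 1 and 2. Then $Z=\sum_kZ_k+R(X)$, where
$$Z_k=\langle X_k(I+Q_{k,1})c,w_k\rangle-\tau^{-2}\langle Q_{k,1}c,\theta\rangle,\qquad R(X)=\sum_{k\ne l}\langle Q_{k,1}c,X_l^\top w_l\rangle .$$
Run the construction of Lemma A.2 with $c$ in $\mathcal F_0$ and with no products recorded. Add a final round in which machine $k$ sends $Z_k$, rounded to $C\log p$ bits. The construction permits this, as $Z_k$ is determined by $X_k$ and $\mathcal F_0$.

By (A.4), every replacement now has $\|\Delta\|_F=o_P(1)$. Replacing machine $k$ changes $R$ by
$$\sum_{l\ne k}\Big[\langle(Q_{k,1}-Q_{k,1}')c,X_l^\top w_l\rangle+\langle Q_{l,1}c,\Delta^\top w_k\rangle\Big].$$
Given the current $\sigma$-field and the $k$th pair, the other matrices have their original Gaussian law. The vector $X_l^\top w_l$ is then centered with covariance $p^{-1}\|w_l\|^2I$. The vector $Q_{l,1}c$ is centered with covariance at most $(C/p)I$. So the change is $O_P(\|\Delta\|)=o_P(1)$, and $R(X)=R(X^*)+o_P(1)$ with $X^*$ independent of $\mathcal F$.

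By left rotation invariance, the conditional law of $R(X^*)$ given $\mathcal F$ is unchanged if each $w_l$ is replaced by an independent uniform vector of the same length. That law therefore tends to $N(0,V_1)$. This proves (A.10) with $\mathcal G=\mathcal F$, and Step 4 applies. ∎

### A.5 Proof of Corollary 4.1

For (a), apply Theorem 4.2 to the midpoint of the interval, with $\ell(x)=\mathbf 1\{x>h\}$. Part (b) follows from the cases $T'=T$ and $T'=0$.

For (c), we have $\Lambda_a(0)=a-1$ when $a>1$. Moreover $\alpha_{k,2}+\lambda_{k,2}\ge J_1$, so (2.1) gives $\lambda_{k,2}\ge a_kJ_1/(1+J_1)$. Sum over $k$ and use $\sum_ka_k\ge J_\infty$. ∎

## B Technical lemmas

**Lemma B.1.** *Let $\gamma$ be a Gaussian law on an affine space, with variance $1/p$ in every direction.*

*(a) (Poincaré inequality.) $\operatorname{Var}_\gamma f\le p^{-1}\mathbb E_\gamma\|\nabla f\|^2$ for every smooth $f$.*

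*(b) (Talagrand, 1996.) Every law $\nu$ has a coupling $(Y,Y')$ with $\gamma$ such that $\mathbb E\|Y-Y'\|^2\le2p^{-1}\mathrm{KL}(\nu\|\gamma)$.*

Let $(k_1,\dots,k_j)$ be a sequence whose consecutive entries differ. A *word* of this type is a vector
$$q_j(W_{k_j})\cdots q_1(W_{k_1})\,e\qquad\text{or}\qquad q_j(W_{k_j})\cdots q_2(W_{k_2})\,r(W_{k_1})X_{k_1}^\top w_{k_1}/\sqrt p .$$
We call the second kind a *noise word*, and say that both *end in* $k_j$. The vector $e$ is independent of $(X,w)$, has norm $O_P(1)$, and is itself a word of length zero. Each $q_i$ satisfies $\int q_i\,d\mu_{k_i}=0$. All the functions are continuous on a compact interval that contains the relevant spectrum with probability tending to one.

**Lemma B.2 (Orthogonality).** *The following hold up to $o_P(1)$.*

*(a) Words of different types are orthogonal, and noise words are orthogonal to words of the first kind.*

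*(b) Two words of the same type, starting from $e$ and $e'$, have inner product $\langle e,e'\rangle\prod_i\int q_iq_i'\,d\mu_{k_i}$. For two noise words of the same type, it is $\int xrr'\,d\mu_{k_1}\prod_{i\ge2}\int q_iq_i'\,d\mu_{k_i}$.*

*(c) If the words $v,v'$ do not end in $k$, then $\langle v,f(W_k)v'\rangle=\langle v,v'\rangle\int f\,d\mu_k$.*

*Proof.* By uniform approximation, we may take all functions to be polynomials. Let $F$ be a polynomial in $W_1,\dots,W_m$. Rotation invariance and concentration of Gaussian linear and quadratic forms give, up to $o_P(1)$,
$$\langle e,Fe'\rangle=\langle e,e'\rangle\frac{\operatorname{tr}F}p,\qquad \frac{\langle e,FX_l^\top w_l\rangle}{\sqrt p}=0,\qquad \frac{\langle X_k^\top w_k,FX_l^\top w_l\rangle}p=\mathbf 1\{k=l\}\frac{\operatorname{tr}(FW_k)}p .$$

Independent Wishart matrices are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006, for the real case). That is, a product of centered polynomials in the $W_k$, with consecutive indices distinct, has normalized trace $o_P(1)$.

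In each trace above, write the product of two adjacent factors from the same machine as its mean plus a centered polynomial. The centered part yields a product of the kind just described. Repeating this with the remaining factors proves (a) and (b). For (c), note that $(f-\int f\,d\mu_k)(W_k)v'$ is a word ending in $k$, and apply (a). ∎

**Lemma B.3.** *Let $Q$ be symmetric with bounded norm, $p^{-1}\operatorname{tr}Q\to0$ and $p^{-1}\operatorname{tr}Q^2\to s^2$. Let $E\subset\mathbb R^p$ have bounded dimension, and let $O$ be a Haar rotation fixing $E$ pointwise. Suppose that $\|u\|\to r_1$ and $\|z\|/\sqrt p\to r_2$, and that $P_Eu$, $P_Ez/\sqrt p$ and $\langle u,z\rangle/\sqrt p$ tend to zero. Then*
$$\langle Ou,QOz\rangle-\mathbb E\langle Ou,QOz\rangle\Rightarrow N(0,s^2r_1^2r_2^2).$$

*Proof.* The Poincaré inequality on the special orthogonal group gives $\operatorname{Var}\langle Ou,QOz\rangle\le C\|u\|^2\|z\|^2/p$ for all $u,z$. This settles the case $r_1r_2=0$. Otherwise, by bilinearity, it lets us assume that $u$ and $z$ are orthogonal to each other and to $E$. The mean is then zero.

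Given $Ou$, the vector $Oz$ is uniform on a sphere in the orthogonal complement of $E$ and $Ou$. The projection of $QOu$ onto that complement has squared norm $s^2r_1^2+o_P(1)$. The normal limit for a coordinate of a uniform vector on the sphere finishes the proof. ∎
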